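# The Variance Cost of Replacing Backpropagation Through Time by a Stochastic Internal State

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent policy can be trained without Backpropagation Through Time (BPTT) by making its internal state random and applying the score-function estimator to the state transitions. This is the Stochastic Stateful Policy Gradient (S2PG) of Al-Hafez et al. (2024). We ask how far its variance with Monte-Carlo returns can be lowered by redesigning the internal state. For $n\le p$, we give a linear recurrent policy with $n$ state variables, $p$ parameters, and one decision after $T$ steps, with Gaussian noise of variance $\sigma^2\le 1/8$. Suppose that a stochastic stateful policy with at most $np/4-1$ bits of memory reproduces the mean decision with mean squared error at most $\sigma^2$, for all parameters in the unit ball. Then, at some parameter, its gradient variance is $\Omega(\min\{nT,p\})$ times that of BPTT. This holds for every architecture, state space and noise law for which the estimator is valid. The factor is attained with $O(n\log(2pT/\sigma))$ bits and becomes a constant with $np\log_2(T+1)$ bits. The matching construction, which is not computationally efficient, encodes exploration in a $p$-dimensional parameter space in a label whose length is logarithmic in $p$.

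## 1 Introduction

Stateful policies let an agent act on information that is no longer observable. They are usually trained with BPTT (Wierstra et al., 2010) or with black-box methods that perturb the parameters (Sehnke et al., 2010). Al-Hafez et al. (2024) develop a third option, S2PG, which samples the next internal state like an action. Every term of the gradient then depends on a single transition. For Gaussian state noise, they prove a variance bound that, unlike their bound for BPTT, contains no products of state Jacobians.

Gaussian noise is only one way to make a state random. A designer could enlarge the state, discretize it, protect it with a code, correlate the noise over time, or store features whose update does not involve the parameters. The estimator remains valid in each case. Can such a redesign bring the variance of S2PG down to that of BPTT?

We answer this question for two families of linear recurrent policies with one delayed decision. We call a stochastic stateful policy a *realization* if it has the same parameters and reproduces the decision throughout the unit ball, with no more error than the original action noise. Its *overhead* is the worst-case ratio of its score variance to that of BPTT. Our results are as follows.

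1. **A lower bound for all realizations** (Theorem 3.1). For a dense linear policy with $\sigma^2\le1/8$, every realization with at most $np/4-1$ bits has overhead $\Omega(\min\{nT,p\})$. Up to numerical precision, this threshold is the size of the full Jacobian of the state, which real-time recurrent learning stores (Williams & Zipser, 1989).
2. **A matching construction** (Theorems 3.3 and 3.5). Gaussian state noise has overhead $nT$. Overhead $O(p)$ is obtained by adding a short random label to the rounded state. The label has the effect of parameter noise, although it is far too short to hold a parameter vector.
3. **The leading constant** (Corollary 3.6). For an ordinary linear layer, the optimal overhead is $(1+o(1))\min\{nT,p\}$ when $\sigma\to0$ and $nT/p$ tends to $0$ or $\infty$. This requires a memory that suffices for the constructions but is a vanishing fraction of the observation size.

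In this setting, the Gaussian kernel of Al-Hafez et al. cannot be improved by any constant factor when $nT\ll p$, and can be improved by an unbounded factor when $nT\gg p$.

As in their variance analysis, we consider the REINFORCE-style estimator. Our lower bound allows arbitrary baselines. It does not cover estimators that replace the return by a critic's prediction or that integrate out the internal states.

**Related Work.** Score-function gradients for stochastic internal states go back to Meuleau et al. (1999) and Aberdeen & Baxter (2002). Kar et al. (2026) prove convergence rates for such estimators under a bounded-score assumption.

The closest results compare particular perturbation schemes. Werfel et al. (2005) and Ren et al. (2023) compare noise on units with noise on weights, and Züge et al. (2023) do so for temporally extended tasks. Vemula et al. (2019) compare exploration in action space and in parameter space. Cooijmans & Martens (2019) relate noisy hidden states to online gradient estimators. The factors $nT$ and $p$ are familiar from this literature as the costs of two specific schemes. To our knowledge, it was not known that the better of the two is optimal among all stochastic internal states with limited memory.

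Recent lower bounds for policy optimization (Paczolay et al., 2026; Cesani et al., 2026) work with a given policy class. Li et al. (2026) study the memory needed to reproduce a behavior. Here the implementation of the policy is free, and we bound the variance needed to differentiate it.

Our lower bound uses integration by parts in the parameters, as in the van Trees inequality (Gill & Levit, 1995) and the score attack (Cai et al., 2023). It also uses a standard information inequality, related to the bounds of Barnes et al. (2020). Our construction draws on random partitions of unity (Lee & Naor, 2005), high-dimensional rounding (Kindler et al., 2008), and Newman's (1991) reduction of shared randomness.

## 2 Stochastic Realizations of a Recurrent Policy

**Preliminaries.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The variance of a vector is the trace of its covariance. The letter $C$ denotes absolute constants. Parameters range over the closed unit ball $\Theta\subset\mathbb R^p$, and policies are defined on a neighborhood of $\Theta$.

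A stochastic stateful policy starts from a fixed $z_0$ and draws $(a_t,z_{t+1})\sim\pi_\theta(\cdot\mid o_t,z_t)$. The internal state lies in any standard Borel space, and the kernel may depend on $t$. Densities are taken with respect to measures that may depend on $(t,o_t,z_t)$ but not on $\theta$. Let

$$\psi_t=\nabla_\theta\log\pi_\theta(a_t,z_{t+1}\mid o_t,z_t),\qquad \Psi=\sum_t\psi_t .$$

The S2PG estimate from one trajectory is its return multiplied by $\Psi$. We call $\pi$ *regular* if it satisfies the usual conditions for this estimator at every $\theta\in\Theta$:

- each $\psi_t$ is defined almost surely, is square integrable, and satisfies $\mathbb E_\theta[\psi_t\mid o_t,z_t]=0$;
- for each bounded measurable function $f$ of the observations, actions and internal states, $\mathbb E_\theta f$ is differentiable with gradient $\mathbb E_\theta[f\Psi]$.

The *score variance*, which is the trace of the Fisher information, is

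$$\mathcal V_\theta(\pi)=\mathbb E_\theta|\Psi|^2=\sum_t\mathbb E_\theta|\psi_t|^2 .$$

The policy *uses at most $b$ bits* if the mutual information $\mathrm{MI}(z_t,o_t;z_{t+1})$ is at most $b$ bits for all $t$ and $\theta$. This holds if the state takes at most $2^b$ values. A Gaussian kernel with mean in $[-1,1]^d$ and covariance $\upsilon I_d$ uses at most $\frac d2\log_2(1+1/\upsilon)$ bits.

### 2.1 Accumulator Policies

The environment shows independent observations $o_0,\dots,o_{T-1}$, each uniform on a set $\mathcal O\subseteq\{\pm1\}^m$. It then shows an independent uniform query $o_T=q\in\{1,\dots,n\}$. Only the last action has an effect. The return is $r=\bar r+\xi$, where $\bar r\in[-1,1]$ is any function of the observations and $a_T$, and $\xi$ is an independent fair sign drawn in the last transition.

Given a linear map $B:\mathbb R^m\to\mathbb R^{n\times p}$ and $0<\sigma\le1$, the *accumulator* is the recurrent policy

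$$x_0=0,\qquad x_{t+1}=x_t+B_t\theta,\qquad a_T\sim\mathcal N(\mu_\theta,\sigma^2),$$

where $B_t=B(o_t)$ and $\mu_\theta$ is coordinate $q$ of $x_T$. Its state Jacobian is the identity, so gradients neither vanish nor explode. We use two instances.

- **Linear layer.** Here $p=nm$, the parameter is a matrix $W\in\mathbb R^{n\times m}$, and $B(o)\theta=\sqrt{n/T}\,Wo$. We take $\mathcal O=\{\pm1\}^m$ and $\kappa=1$.
- **Dense accumulator.** Here $n\le p$ and $m=np$. An observation is an $n\times p$ sign matrix, and $B(o)=o/\sqrt T$. We take $\kappa=5.1$ and $\mathcal O=\{o:\|o\|\le\kappa\sqrt p\}$.

Appendix A.1 checks that both instances satisfy $|\mathcal O|\ge2^{m-1}$ and

$$\mathbb E B_t=0,\qquad \mathbb E[B_t^\top B_t]=\frac nT I_p,\qquad \|B_t\|^2\le\frac{\kappa^2p}T,\qquad \|B(v)\|_F^2=\frac{np}{mT}|v|^2. \tag{1}$$

**Lemma 2.1 (Gradient Variance and Score Variance).** *In these environments, every regular policy satisfies*

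$$\mathcal V_\theta(\pi)\le\operatorname{Var}[r\Psi]\le2\,\mathcal V_\theta(\pi).$$

*The lower bound persists after subtracting baselines or other control variates that do not depend on $\xi$. The BPTT estimate for the accumulator satisfies the same bounds with score variance $p/\sigma^2$.*

The proof is given in Appendix A.1.

### 2.2 Realizations and Their Overhead

A *realization* of the accumulator is a regular stochastic stateful policy such that

$$\mathbb E_\theta(a_T-\mu_\theta)^2\le\sigma^2\qquad\text{for every }\theta\in\Theta. \tag{2}$$

Every regular policy with the accumulator's conditional action law is a realization. Condition (2) also permits biased and non-Gaussian actions. The *overhead* is

$$\mathcal R(\pi)=\frac{\sup_{\theta\in\Theta}\mathcal V_\theta(\pi)}{p/\sigma^2}.$$

By Lemma 2.1, it is within a factor of two of the worst-case ratio between the gradient variances of S2PG and BPTT at equal batch size.

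## 3 Variance Analysis of the Realizations

### 3.1 The Lower Bound

**Theorem 3.1 (Variance Lower Bound).** *Let $\pi$ be a realization of either accumulator that uses at most $b$ bits, and let $\beta=2\ln2\,(b+1)/m$. Then*

$$\mathcal R(\pi)\ge\frac{(1-\beta-\sigma^2)_+^2}{4}\left(\frac1p+\frac{\kappa^2}{nT}\right)^{-1}. \tag{3}$$

*In particular, if $b+1\le m/4$ and $\sigma^2\le1/8$, then $\mathcal R(\pi)\ge\min\{nT,p\}/440$. For the linear layer, with $\varepsilon=\max\{\sigma,\beta^{1/8}\}$, we also have*

$$\mathcal R(\pi)\ge\frac{(1-2\varepsilon^2)_+^2}{(1+3\varepsilon)^2}\left(\frac1p+\frac1{nT}\right)^{-1}. \tag{4}$$

The proof is given in Appendix A.2. It rests on the following conflict.

**Two consecutive states must reveal $B_t\theta$ but cannot reveal $B_t$.** Accuracy forces them to determine the increment $B_t\theta$, however it is encoded. Limited memory prevents them from determining most of the matrix. The direction in which they are informative must therefore turn with $\theta$, which requires a large score. This score can arise at step $t$ itself, which leads to the factor $nT$. It can also arise earlier, before $B_t$ is seen, which leads to the factor $p$.

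The proof uses only that $\mathrm{MI}(o_t;z_{t+1}\mid z_t)\le b$. A policy may therefore carry, free of charge, a real-valued seed or perturbed parameter vector drawn independently of the observations. Large observations are not needed either.

**Corollary 3.2 (Binary Observations).** *Theorem 3.1 remains true if each $o_t$ with $t<T$ is shown one sign per step, so that the query arrives after $mT$ steps. Hence, for $n\le p$ and $\sigma^2\le1/8$, there is a task with at most $2p^2$ binary observations and one query on which every realization using at most $np/4-1$ bits has overhead at least $p/440$.*

The proof is given at the end of Appendix A.2.

### 3.2 Parameter Noise from a Short Label

One way to obtain overhead $p$ is to draw perturbed parameters at the start of an episode and keep them in the internal state. This stores $p$ numbers, which for the linear layer is at least as many as storing $\sum_to_t$. The next theorem shows that a short label suffices.

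**Theorem 3.3 (Label Construction).** *Let $\{\nu_c\}_{c\in\mathbb R^p}$ be stateful policies on a common set of at most $2^{b_0}$ internal states, with no regularity in $c$ required. Let $\tau>0$ and $\alpha_p=1+C/(1+\ln p)$. There is a regular policy $\pi$ with at most $L2^{b_0}$ internal states, where $L\le(2p)^C\ln(2+1/\tau)$, with the following properties. At each $\theta\in\Theta$, it draws a vector $c$ independently of the observations and then behaves as $\nu_c$, where*

$$|c-\theta|\le2\tau,\qquad \mathbb E_\theta\big[(c-\theta)(c-\theta)^\top\big]\preceq\alpha_p\frac{\tau^2}pI_p .$$

*In every environment and for every finite horizon, $\mathcal V_\theta(\pi)\le\alpha_p\,p^2/\tau^2$.*

The proof is given in Appendix A.3. It is an existence proof and does not provide an efficient way to compute the labels.

**The label is asymptotically as good as Gaussian parameter noise.** The law $\mathcal N(\theta,\tau^2I_p/p)$ has score variance $p^2/\tau^2$. The label matches both this value and the second moment up to a factor $\alpha_p\to1$. As with parameter-based exploration (Zhao et al., 2011), the score variance at fixed $\tau$ does not grow with the horizon. How small $\tau$ must be depends on the sensitivity of the policy, which the next statement quantifies for nonlinear policies.

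**Corollary 3.4 (Smooth Recurrent Policies).** *Consider a recurrent policy with one decision $a_T\sim\mathcal N(\mu_\theta,\sigma^2)$, made after observations that do not depend on the policy. Let $\Gamma^2=\sup_\Theta\mathbb E|\nabla_\theta\mu_\theta|^2\in(0,\infty)$, so that BPTT has worst-case score variance $\Gamma^2/\sigma^2$. Suppose that, for all $c$ within distance $\sigma\sqrt p/\Gamma$ of $\Theta$ and all observation sequences,*

- *the Hessian satisfies $\|\nabla^2_c\mu_c\|\le\Gamma^2/(p\sigma)$;*
- *an implementation with $2^{b_0}$ states computes $\mu_c$ to within $\sigma/2$.*

*Then adding a label gives a regular policy that satisfies (2) and has score variance $O(p\,\Gamma^2/\sigma^2)$.*

The proof is given in Appendix A.4. Thus, when $nT\ge p$, the overhead in Theorem 3.1 is the largest possible for such policies, up to a constant.

### 3.3 The Optimal Overhead

**Theorem 3.5 (Variance Upper Bounds).** *Both accumulators have the following realizations.*

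| Realization | Memory in bits, at most | Overhead |
|---|---|---|
| Gaussian state noise | $\frac n2\log_2(2T/\sigma^2)$ | $nT$ |
| Rounded state with a label | $Cn\log_2(2pT/\sigma)$ | at most $\big(1+\frac{C}{1+\ln p}\big)p$ |
| Stored sum of observations | $m\log_2(T+1)$ | $1$ |

The proof is given in Appendix A.4. Let $\mathcal R^*(b)$ be the infimum of the overhead over realizations using at most $b$ bits. Combining Theorems 3.1 and 3.5 gives the following.

**Corollary 3.6 (Optimal Overhead).** *Suppose that $\sigma^2\le1/8$ and $Cn\log_2(2pT/\sigma)\le b\le m/4-1$. For both accumulators, $\mathcal R^*(b)$ is within an absolute constant factor of $\min\{nT,p\}$. For the linear layer, if in addition $\sigma\to0$, $b/m\to0$, and $nT/p$ tends to $0$ or $\infty$, then*

$$\mathcal R^*(b)=(1+o(1))\min\{nT,p\}.$$

For the last claim, note that $b/m\to0$ forces $p\to\infty$ and $\beta\to0$, so (4) meets the first two rows of the table. Both limits occur, for example with fixed $n$, $\sigma=1/m$, $b=\sqrt m$, and $T=\lceil\sqrt m\rceil$ or $T=m^2$.

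## 4 Conclusions

For two linear recurrent policies, we determined how far the Monte-Carlo variance of S2PG can be reduced by the design of the internal state. With small action noise and limited memory, the best design costs a factor of order $\min\{nT,p\}$ over BPTT. Gaussian state noise is optimal for short horizons, and parameter noise encoded in a label is optimal for long ones. More memory gains at most a constant until it comes within a logarithmic factor of what is needed to store the sensitivity $\sum_tB_t$. Below that size, a larger gain requires changing the estimator, for example through a critic, or changing the parametrized policy. It remains open whether a comparable bound holds with learned critics, and whether the labels can be computed in polynomial time.

## A Proofs of Theorems

### A.1 Properties of the Accumulators

For the linear layer, $B(v)=\sqrt{n/T}\,I_n\otimes v^\top$, and (1) is immediate. For the dense accumulator, $\mathcal O$ is invariant under changing the sign of a column. This gives the first two identities in (1), and the other two statements hold by definition.

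To count $\mathcal O$, let $X$ be a standard Gaussian $n\times p$ matrix and let $o$ be its sign matrix. Then $\mathbb E[X\mid o]=\mathbb E|X_{11}|\cdot o$, with $\mathbb E|X_{11}|>0.79$. Jensen's inequality and the bound $\mathbb E\|X\|\le\sqrt n+\sqrt p$ (Davidson & Szarek, 2001) give $\mathbb E\|o\|\le2.55\sqrt p$. By Markov's inequality, at least half of all sign matrices lie in $\mathcal O$.

*Proof of Lemma 2.1.* Condition on everything except $\xi$. The estimate, with or without control variates, is then $\xi\Psi$ plus a constant. Its conditional variance is $|\Psi|^2$, which gives the lower bound. For the upper bound,

$$\mathbb E|r\Psi|^2=\mathbb E[(1+\bar r^2)|\Psi|^2]\le2\,\mathbb E|\Psi|^2 .$$

The same argument applies to BPTT, whose score is $(a_T-\mu_\theta)\nabla_\theta\mu_\theta/\sigma^2$. By (1), $\mathbb E|\nabla_\theta\mu_\theta|^2=\frac1n\sum_t\mathbb E\|B_t\|_F^2=p$, so its score variance is $p/\sigma^2$. ∎

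### A.2 Variance Lower Bound

We may assume that $\mathcal V=\sup_\Theta\mathcal V_\theta(\pi)$ is finite. Sums over $t$ below run from $0$ to $T-1$. Let $\mathcal F_t$ be generated by $(o_s,a_s,z_{s+1})_{s<t}$. Define

$$\hat o_t=\mathbb E_\theta[o_t\mid z_t,z_{t+1}],\qquad M_t=B(\hat o_t),\qquad U_t=B_t-M_t,\qquad S(\theta)=\sum_t\mathbb E_\theta[U_t^\top U_t].$$

All four objects depend on $\theta$. Given $z_t$, the pair $(o_t,z_{t+1})$ is independent of $\mathcal F_t$. Hence

$$M_t=\mathbb E_\theta[B_t\mid\mathcal F_t,z_{t+1}],\qquad \|M_t\|^2\le\kappa^2p/T. \tag{5}$$

**Lemma A.1 (Accuracy).** *For every $\theta\in\Theta$, we have $\theta^\top S(\theta)\theta=\sum_t\mathbb E_\theta|U_t\theta|^2\le n\sigma^2$.*

*Proof.* Fix $\theta$. Let $g(z)\in\mathbb R^n$ have coordinates $\mathbb E_\theta[a_T\mid z_T=z,q=i]$. The query is uniform and independent of $\mathcal F_T$, so (2) and Jensen's inequality give $\mathbb E_\theta|g(z_T)-x_T|^2\le n\sigma^2$.

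Future observations are independent of $\mathcal F_t$. Therefore $\mathbb E_\theta[g(z_T)\mid\mathcal F_t]=g_t(z_t)$ for some function $g_t$, and $\mathbb E_\theta[x_T\mid\mathcal F_t]=x_t$. Thus $g_t(z_t)-x_t$ is a martingale. Orthogonality of its increments gives

$$\sum_t\mathbb E_\theta\big|g_{t+1}(z_{t+1})-g_t(z_t)-B_t\theta\big|^2\le n\sigma^2 .$$

The claim follows because $M_t\theta$ is the best mean-square approximation of $B_t\theta$ by a function of $(z_t,z_{t+1})$. ∎

**Lemma A.2 (Memory).** *For every $\theta\in\Theta$, we have $\mathbb E_\theta|\hat o_t|^2\le\beta m$ and $\operatorname{tr}S(\theta)\ge(1-\beta)np$.*

*Proof.* Let $P_0$ be uniform on $\{\pm1\}^m$, and let $P$ be any law on this set with mean $v$. The variational formula for relative entropy gives

$$\mathrm{KL}(P\,\|\,P_0)\ge\mathbb E_P[v^\top o]-\ln\mathbb E_{P_0}e^{v^\top o}\ge|v|^2/2 .$$

Apply this to the conditional law of $o_t$ given $(z_t,z_{t+1})$ and take expectations. Since $o_t$ is independent of $z_t$,

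$$\tfrac12\mathbb E_\theta|\hat o_t|^2\le\ln2\cdot\mathrm{MI}(o_t;z_{t+1}\mid z_t)+\ln\frac{2^m}{|\mathcal O|}\le(b+1)\ln2 .$$

This is the first claim. By (1), $\operatorname{tr}S=np-\sum_t\mathbb E_\theta\|M_t\|_F^2\ge(1-\beta)np$. ∎

**Lemma A.3 (Divergence Identity).** *The map $S$ is Lipschitz on $\Theta$. For almost every $\theta$,*

$$\operatorname{div}\big(S(\theta)\theta\big)=\operatorname{tr}S(\theta)+\sum_t\mathbb E_\theta\langle U_t\theta,\,U_t\Psi\rangle. \tag{6}$$

*Proof.* Fix $t$ and $v\in\mathbb R^p$. For a measurable function $h$ with $|h|\le\kappa\sqrt{p/T}\,|v|$, let

$$e_h(\theta)=\mathbb E_\theta|B_tv-h(z_t,z_{t+1})|^2 .$$

Regularity gives $\nabla e_h=\mathbb E_\theta[|B_tv-h|^2\Psi]$. This is bounded uniformly in $h$ and $\theta$, since $\mathcal V<\infty$. Hence $e(\theta)=\inf_he_h(\theta)=\mathbb E_\theta|U_tv|^2$ is Lipschitz, and so it is differentiable almost everywhere.

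Let $\theta_0$ be an interior point of differentiability, and let $h$ be the function $M_tv$ computed at $\theta_0$. Then $e_h-e$ is nonnegative and vanishes at $\theta_0$. Thus

$$\nabla e(\theta_0)=\nabla e_h(\theta_0)=\mathbb E_{\theta_0}[|U_tv|^2\Psi].$$

Apply this to the sums and differences of pairs of coordinate vectors. Polarization shows that $S$ is Lipschitz and that $\nabla S_{ij}=\sum_t\mathbb E_\theta[(U_t^\top U_t)_{ij}\Psi]$ almost everywhere. Substituting into $\operatorname{div}(S\theta)=\operatorname{tr}S+\sum_{i,j}\theta_j\partial_iS_{ij}$ proves (6). ∎

*Proof of Theorem 3.1.* Write $\Psi_{<t}=\sum_{s<t}\psi_s$ and $\Psi_{\le t}=\Psi_{<t}+\psi_t$. Scores after step $t$ have mean zero given $\mathcal F_{t+1}$, while $U_t$ is $\mathcal F_{t+1}$-measurable. Also, $\mathbb E_\theta\langle U_t\theta,M_t\Psi_{<t}\rangle=0$ by (5). Therefore

$$\mathbb E_\theta\langle U_t\theta,U_t\Psi\rangle=\mathbb E_\theta\langle U_t\theta,B_t\Psi_{\le t}\rangle-\mathbb E_\theta\langle U_t\theta,M_t\psi_t\rangle. \tag{7}$$

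The matrix $B_t$ is independent of $\Psi_{<t}$, and $\mathbb E_\theta[\psi_t\mid\mathcal F_t,o_t]=0$. By (1),

$$\sum_t\mathbb E_\theta|B_t\Psi_{\le t}|^2=\sum_t\Big(\frac nT\,\mathbb E_\theta|\Psi_{<t}|^2+\mathbb E_\theta|B_t\psi_t|^2\Big)\le\Big(n+\frac{\kappa^2p}T\Big)\mathcal V .$$

For $0<\rho\le1$, define

$$\Delta_\rho=\sup_{|\theta|\le\rho}\sum_t\mathbb E_\theta\big[\|M_t\|^2\,|U_t\theta|^2\big].$$

Sum (7) over $t$ and apply the Cauchy–Schwarz inequality to both terms. Lemmas A.1–A.3 give, for almost every $\theta$ with $|\theta|\le\rho$,

$$(1-\beta)np\le\operatorname{div}(S\theta)+\sqrt{\mathcal V}\Big(\sqrt{n\sigma^2(n+\kappa^2p/T)}+\sqrt{\Delta_\rho}\Big).$$

Now average over the ball of radius $\rho$. By the divergence theorem for Lipschitz fields, the average of $\operatorname{div}(S\theta)$ equals $p/\rho^2$ times the average of $\theta^\top S\theta$ over the boundary sphere. By Lemma A.1, this is at most $np\sigma^2/\rho^2$. Dividing by $np$ and substituting $\mathcal V=\mathcal Rp/\sigma^2$ yields

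$$1-\beta-\frac{\sigma^2}{\rho^2}\le\sqrt{\mathcal R}\left(\sqrt{\frac1p+\frac{\kappa^2}{nT}}+\sqrt{\frac{\Delta_\rho}{n^2p\sigma^2}}\right). \tag{8}$$

For (3), take $\rho=1$. By (5) and Lemma A.1, $\Delta_1\le\kappa^2np\sigma^2/T$. The second square root in the parentheses is then at most the first, which proves (3). If $b+1\le m/4$ and $\sigma^2\le1/8$, then $1-\beta-\sigma^2>1/2$. The stated constant follows from $16(1+\kappa^2)\le440$.

For (4), we may assume that $\varepsilon\le1$. In the linear layer, $\|M_t\|^2=(n/T)|\hat o_t|^2\le p/T$. Lemma A.2 therefore gives $\mathbb E_\theta\|M_t\|^4\le\beta(p/T)^2$. Expanding the fourth moment of a sum with independent signs gives $\mathbb E|Wo_t|^4\le3\|W\|_F^4$. Since conditional expectation is a contraction in $L^4$,

$$\mathbb E_\theta|U_t\theta|^4\le16\,\mathbb E|B_t\theta|^4\le48\,(n\rho^2/T)^2\qquad\text{for }|\theta|\le\rho .$$

By Cauchy–Schwarz, $\Delta_\rho\le7\sqrt\beta\,\rho^2np/T$. Take $\rho=\sigma/\varepsilon\le1$ and use $\beta\le\varepsilon^8$. The second square root in the parentheses of (8) is at most $3\varepsilon/\sqrt{nT}$, and the left side is at least $1-2\varepsilon^2$. This proves (4). ∎

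*Proof of Corollary 3.2.* Since $B$ is linear, the accumulator can add the contribution of each sign as it arrives, which leaves $\mu_\theta$ unchanged. In the proof above, let $z_t$ be the state before block $t$, and let $\psi_t$ be the sum of the scores in that block. Let $\mathcal F_t$ contain everything before the block.

The independence and mean-zero properties still hold, because blocks are independent and do not depend on the policy. Given the last sign of the block and the state at which it is read, $z_{t+1}$ is independent of all earlier variables. Data processing thus gives $\mathrm{MI}(z_t,o_t;z_{t+1})\le b$, and the proof applies unchanged. For the last claim, use the dense accumulator with $T=\lceil p/n\rceil$. ∎

### A.3 Label Construction

**Lemma A.4 (Partition of Unity with Few Labels).** *For some $L\le(2p)^C\ln(2+1/\tau)$, there are smooth functions $w_1,\dots,w_L$ near $\Theta$ with $\sum_\ell w_\ell^2=1$, and maps $c_1,\dots,c_L$ into $\mathbb R^p$ with countable ranges. Each $c_\ell$ is locally constant near the support of $w_\ell$ and satisfies $|c_\ell(\theta)-\theta|\le2\tau$ on that support. On $\Theta$,*

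$$\sum_\ell w_\ell^2\,(c_\ell-\theta)(c_\ell-\theta)^\top\preceq\alpha_p\frac{\tau^2}pI_p,\qquad 4\sum_\ell|\nabla w_\ell|^2\le\alpha_p\frac{p^2}{\tau^2}.$$

*Proof.* Rescale so that the perturbation radius is $1$ and $\Theta$ has radius $1/\tau$. Put $\Lambda=1+\ln p$ and $\delta=e^{-\Lambda}$. All implicit constants are absolute.

*One random label.* Take a homogeneous Poisson process on $\mathbb R^p$ with an expected number $\delta$ of points per unit ball. Let $c(\theta)$ be a point of the process nearest to $\theta$. Let $d_1\le d_2$ be the distances from $\theta$ to the two nearest points. Both distances are 1-Lipschitz in $\theta$. Put $y_i=p\ln d_i$.

Fix a smooth $\zeta\ge0$ supported in $[0,1]$ with $\int\zeta^2=1$. Fix a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define

$$\chi(y)=e^{-y/2}\zeta(-y/\Lambda),\qquad F=\chi(y_1)\phi(y_2),\qquad G=|\chi'(y_1)|\,\phi(y_2)+\chi(y_1)\phi'(y_2).$$

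On the support of $F$, we have $d_1\le1$ and $d_2\ge1+1/p$. Thus $c$ is constant on the open ball of radius $1/(2p)$ around each point of this support. Wherever $\chi(y_1)$ or $\phi(y_2)$ varies, the corresponding distance is at least $e^{-\Lambda/p}\ge1/e$. Hence

$$|\nabla F|\le p\,e^{\Lambda/p}\,G\qquad\text{almost everywhere.} \tag{9}$$

*Expectations.* The numbers $\delta e^{y_1}$ and $\delta e^{y_2}$ are the first two arrivals of a unit-rate Poisson process. So $(y_1,y_2)$ has density $\delta e^{y_1}k(y_2)$ on $\{y_1<y_2\}$, where $k(y)=\delta e^y\exp(-\delta e^y)$. The functions $F$ and $G$ vanish unless $y_1\le0$ and $y_2\ge1$, so the relevant integrals factorize. Using $\int\zeta\zeta'=0$,

$$\int\chi^2e^y\,dy=\Lambda,\qquad\int(\chi')^2e^y\,dy=\Lambda\Big(\frac14+\frac{\int(\zeta')^2}{\Lambda^2}\Big).$$

Moreover, $\int\phi^2k\ge\exp(-\delta e^2)\ge e^{-e}$ and $\int(\phi')^2k=O(\delta)$. Since $\sqrt\delta=O(1/\Lambda)$, Minkowski's inequality gives

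$$\mathbb EF^2=\Omega(1/p),\qquad 4\,\mathbb EG^2\le\big(1+O(1/\Lambda)\big)\mathbb EF^2 .$$

For a unit vector $v$, let $H_v=pF^2\langle v,c-\theta\rangle^2$. Rotation invariance about $\theta$ gives $\mathbb EH_v=\mathbb E[F^2d_1^2]\le\mathbb EF^2$.

*Finitely many labels.* The functions $\chi,\chi',\chi''$ are bounded by $O(\sqrt p)$. Therefore $F^2$, $G^2$ and $H_v$ are bounded by $(2p)^{O(1)}$ and are $(2p)^{O(1)}$-Lipschitz in $(\theta,v)$, uniformly over point configurations. For $H_v$, this uses that $c$ is locally constant and within distance $2$ of $\theta$ near the support of $F$, and that $H_v$ vanishes off this support.

Take $L$ independent copies of the process. A net of mesh $(2p)^{-O(1)}$ for $\Theta$ times the unit sphere has log-cardinality $O(p\ln(2p)+p\ln(2+1/\tau))$. Apply Hoeffding's inequality on this net, a union bound, and the Lipschitz bounds. For some $L\le(2p)^C\ln(2+1/\tau)$, with positive probability the empirical averages of $F^2$, $G^2$ and $H_v$ are within $\mathbb EF^2/(2\Lambda)$ of their expectations for all $\theta\in\Theta$ and all unit $v$. Fix such an outcome. On $\Theta$, we have $\sum_\ell F_\ell^2>0$ and

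$$\max\Big\{4\sum_\ell G_\ell^2,\ \sum_\ell H_{v,\ell}\Big\}\le\big(1+O(1/\Lambda)\big)\sum_\ell F_\ell^2. \tag{10}$$

*Smoothing and normalization.* Convolve $F_\ell$ and $G_\ell$ with a smooth probability density supported in a ball of radius $s<1/(4p)$, obtaining $\tilde F_\ell$ and $\tilde G_\ell$. Inequality (9) now holds everywhere for the smoothed functions. The map $c_\ell$ is locally constant near the support of $\tilde F_\ell$, and $|c_\ell-\theta|\le2$ on this support. The convolutions converge uniformly as $s\to0$. For small $s$, (10) therefore holds with $\tilde F_\ell,\tilde G_\ell$ in place of $F_\ell,G_\ell$, also in the definition of $H_{v,\ell}$, with a larger constant.

Set $w_\ell=\tilde F_\ell/(\sum_j\tilde F_j^2)^{1/2}$. The second-moment bound follows from (10). The derivative of $x\mapsto x/|x|$ is an orthogonal projection divided by $|x|$, so

$$4\sum_\ell|\nabla w_\ell|^2\le\frac{4\sum_\ell|\nabla\tilde F_\ell|^2}{\sum_\ell\tilde F_\ell^2}\le p^2e^{2\Lambda/p}\big(1+O(1/\Lambda)\big).$$

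Finally, $e^{2\Lambda/p}=1+O(1/\Lambda)$. Undoing the scaling proves the lemma. ∎

*Proof of Theorem 3.3.* At the first step, draw a label $\ell$ with probability $w_\ell(\theta)^2$ and keep it in the internal state. At every step, including the first, compute $c=c_\ell(\theta)$ and use the kernel of $\nu_c$ for the action and the rest of the state. Only countably many values of $c$ occur, so the kernels have a dominating measure that does not depend on $\theta$.

For a bounded function $f$ of the trajectory,

$$\mathbb E_\theta f=\sum_\ell w_\ell(\theta)^2\,\mathbb E_{\nu_{c_\ell(\theta)}}f(\ell,\cdot).$$

Near the support of $w_\ell$, the $\ell$-th summand is locally a constant multiple of $w_\ell^2$. Off the support it vanishes. Each summand is therefore smooth.

Almost surely, $\psi_0=2\nabla w_\ell/w_\ell$ and all later scores are zero, because $c_\ell$ is locally constant. Differentiating the sum gives $\nabla\mathbb E_\theta f=\mathbb E_\theta[f\Psi]$, and $\sum_\ell w_\ell^2=1$ shows that $\psi_0$ has conditional mean zero. So the policy is regular, and $\mathcal V_\theta(\pi)\le4\sum_\ell|\nabla w_\ell|^2$. Lemma A.4 gives the stated bounds. ∎

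### A.4 Variance Upper Bounds

*Proof of Corollary 3.4.* Apply Theorem 3.3 to the finite implementation with $\tau=\sigma\sqrt{p/\alpha_p}/(4\Gamma)$. The vector $c$ is independent of the observations, and $|c-\theta|\le2\tau\le\sigma\sqrt p/\Gamma$. Taylor's theorem gives

$$\|\mu_c-\mu_\theta\|_{L^2}\le\Gamma\tau\sqrt{\alpha_p/p}+\frac{\Gamma^2}{2p\sigma}(2\tau)^2\le\frac\sigma4+\frac\sigma8 .$$

Adding the implementation error $\sigma/2$ proves (2). The score variance is at most $\alpha_pp^2/\tau^2=16\alpha_p^2\,p\,\Gamma^2/\sigma^2$. ∎

*Proof of Theorem 3.5.* We treat the three rows in turn.

*Gaussian state noise.* Let $z_0=0$, draw $z_{t+1}\sim\mathcal N(z_t+B_t\theta,\frac{\sigma^2}TI_n)$, and output coordinate $q$ of $z_T$. Given the observations, the states form a Gaussian location family, so the policy is regular. The action has exactly the law $\mathcal N(\mu_\theta,\sigma^2)$. The score variance is

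$$\frac T{\sigma^2}\sum_t\mathbb E\|B_t\|_F^2=\frac{npT}{\sigma^2}.$$

Since $\mathbb E|z_{t+1}|^2\le n(1+\sigma^2)\le2n$, the Gaussian maximum-entropy bound gives $\mathrm{MI}(z_t,o_t;z_{t+1})\le\frac n2\log_2(2T/\sigma^2)$.

*Rounded state with a label.* For $|c|\le3$, let $\nu_c$ run the accumulator with parameter $c$, round each coordinate to the nearest multiple of $\sigma/(pT)$ after each step, and output coordinate $q$ without noise. Its output differs from $\mu_c$ by at most $\sigma/(2p)$. Its coordinates are bounded by $3\kappa\sqrt{pT}+1$, so it needs $O(n\log(2pT/\sigma))$ bits.

Apply Theorem 3.3 with $\tau=\sigma(1-\frac1{2p})/\sqrt{\alpha_p}\le1$, so that only parameters with $|c|\le3$ occur. The length of the label is absorbed in the memory bound. By (1),

$$\mathbb E(\mu_c-\mu_\theta)^2=\mathbb E|c-\theta|^2\le\alpha_p\tau^2 .$$

Minkowski's inequality now gives (2). The overhead is at most $\alpha_p^2(1-\frac1{2p})^{-2}p$, which has the stated form.

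*Stored sum of observations.* Let $z_t=\sum_{s<t}o_s$ and $a_T\sim\mathcal N((B(z_T)\theta)_q,\sigma^2)$. At each step the state takes at most $(T+1)^m$ values. Its transitions do not involve $\theta$, so the only nonzero score is that of $a_T$. This is the BPTT score, and the overhead is $1$. ∎
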